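# A Short Proof of the Plubtieng–Sriprad Convergence Theorems for Inverse Strongly Monotone and Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plubtieng and Sriprad (2009) combined a projection step with a proximal step to approximate a point that solves a variational inequality for an inverse strongly monotone operator $A$ and is a zero of a maximal monotone operator $T$. We give a short proof of their two convergence theorems in a smooth, 2-uniformly convex Banach space, assuming that such a point exists and keeping their conditions on the parameters. The generalized projections of the iterates onto the solution set converge strongly, and the iterates converge weakly when the duality mapping is weakly sequentially continuous. The proof rests on one elementary inequality. It uses neither uniform smoothness, nor their condition $\|Ay\|\le\|Ay-Au\|$, nor their restriction on the domain of $T$.

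## 1. Introduction

Let $E$ be a real, smooth, 2-uniformly convex Banach space with dual $E^*$ and duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. A standard way to find a zero of a maximal monotone operator $T\subset E\times E^*$ is the proximal point algorithm, analysed in Hilbert spaces by Rockafellar [1]. Kamimura, Kohsaka and Takahashi [2] studied the Banach space version
$$x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}x_n\big),\qquad J_r=(J+rT)^{-1}J. \tag{1.1}$$

Given $\alpha>0$, an operator $A:C\to E^*$ is *$\alpha$-inverse strongly monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C). \tag{1.2}$$
Such an operator is monotone and $(1/\alpha)$-Lipschitz. We write $VI(C,A)$ for the set of $u\in C$ such that $\langle p-u,Au\rangle\ge0$ for every $p\in C$. Iiduka and Takahashi [3] approximated points of this set by
$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n), \tag{1.3}$$
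where $\Pi_C$ is the generalized projection.

Plubtieng and Sriprad [4] combined (1.1) and (1.3) into the scheme (3.1) below. Assuming $F:=VI(C,A)\cap T^{-1}0\neq\emptyset$ and suitable conditions on the parameters, they showed that $\Pi_Fx_n$ converges strongly [4, Theorem 3.1]. They also showed that $x_n$ converges weakly to the same limit when $J$ is weakly sequentially continuous [4, Theorem 3.3]. Both theorems further assume that
$$D(T)\subset C\subset J^{-1}\Big(\bigcap_{r>0}R(J+rT)\Big),\qquad \|Ay\|\le\|Ay-Au\|\quad(y\in C,\ u\in F). \tag{1.4}$$
The second theorem is stated for smooth spaces, but its proof appeals to uniform smoothness.

Several later papers are close to ours. For the scheme (1.3), Saejung and Yotkaew [5] observed that the norm condition forces solutions to be zeros of $A$, and they dispensed with uniform smoothness. Nakajo [6] removed the norm condition for a hybrid method. (We describe these two papers from memory.) Bùi and Combettes [7] use the three-point identity and completion of a square to analyse Bregman forward–backward splitting, with no norm condition. Their general theorem takes the identification of weak cluster points as a hypothesis. Shehu [8], treating a related splitting method, identifies cluster points through uniform smoothness and the maximality of a sum of operators.

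In this paper we prove both theorems of [4], for smooth spaces and without (1.4). The simplification comes from estimating the projection and proximal steps at *arbitrary points of the graphs of $A$ and $T$*, and not only at solutions. At solutions, the two resulting inequalities give the descent of the iteration. At the remaining points, the same two inequalities show that weak cluster points are solutions. Thus no separate demiclosedness argument is needed. The auxiliary functional $V$, the convexity gauge, the Yosida approximation, the maximality theorem for $A+N_C$ and the uniform continuity of $J$, all used in [4], drop out.

The individual tools are known. The three-point identity is that of Chen and Teboulle [9]. The Cauchy argument for $\Pi_Fx_n$ is the one found in Matsushita and Takahashi [10] (see also [8, Lemma 2.12]). Testing against the graph of an operator is Minty's method [11]. We prove every estimate that we use.

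## 2. Preliminaries

Throughout, $E$ is a real, smooth, 2-uniformly convex Banach space. We take the following background facts as known; see [12].

- $E$ is reflexive.
- The duality mapping, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection of $E$ onto $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$.
- If $T$ is maximal monotone, $r>0$ and $y\in E$, there is exactly one $w$ with $Jy\in Jw+rTw$. This point is denoted by $J_ry$.

The mapping $J$ is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup^*Jx$.

The step sizes in [4] are specified through a constant $c\in(0,1]$ such that
$$\|x-y\|\le\frac2{c^2}\|Jx-Jy\|\qquad(x,y\in E). \tag{2.1}$$
Such constants exist by 2-uniform convexity [13]. We fix any one of them and put $\mu=c^2/4$.

Let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, so that $\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0$. Expanding both sides verifies the three-point identity
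$$\phi(p,x)-\phi(p,y)=\phi(y,x)+2\langle y-p,Jx-Jy\rangle. \tag{2.2}$$

The quadratic lower bound in the next lemma is known (see [13] and [8, Lemma 2.11]). We derive it with the constant that matches the step sizes of [4].

**Lemma 2.1.** *For all $p,x,y\in E$ we have $\phi(y,x)\ge\mu\|x-y\|^2$, and hence*
$$\phi(p,x)-\phi(p,y)\ge\mu\|x-y\|^2+2\langle y-p,Jx-Jy\rangle. \tag{2.3}$$

*Proof.* Put $h=y-x$ and $t=J^{-1}(Jx+\mu Jh)$. By (2.1), $\|t-x\|\le\|h\|/2$. By (2.2) and $\phi\ge0$,
$$\phi(y,x)\ge2\langle y-t,Jt-Jx\rangle=2\mu\langle h-(t-x),Jh\rangle\ge\mu\|h\|^2.$$
Inserting this in (2.2) gives (2.3). $\square$

We next recall Alber's generalized projection [14]. Let $D\subset E$ be nonempty, closed and convex. The function $\phi(\cdot,x)$ is continuous, convex and coercive, so it attains its minimum over $D$ at some point $y$. Its derivative at $y$ in the direction $p-y$ is nonnegative for $p\in D$, that is,
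$$\langle y-p,Jx-Jy\rangle\ge0\qquad(p\in D). \tag{2.4}$$
By (2.2) and Lemma 2.1, it follows that
$$\phi(p,x)\ge\phi(y,x)+\mu\|p-y\|^2\qquad(p\in D). \tag{2.5}$$
In particular the minimizer $y$ is unique. It is denoted by $\Pi_Dx$.

**Lemma 2.2** (Minty). *Let $C\subset E$ be closed and convex, let $A:C\to E^*$ be inverse strongly monotone, and let $T$ be maximal monotone. A point $u\in C$ belongs to $F=VI(C,A)\cap T^{-1}0$ if and only if*
$$\langle u-p,Ap\rangle\le0\quad\text{for all }p\in C,\qquad \langle u-p,p^*\rangle\le0\quad\text{for all }(p,p^*)\in T. \tag{2.6}$$
*In particular, $F$ is closed and convex.*

*Proof.* Necessity follows from monotonicity. Conversely, the second condition gives $0\in Tu$ by maximality. In the first, take $p=u+s(q-u)$ with $q\in C$ and $0<s\le1$. Then $\langle q-u,Ap\rangle\ge0$, and letting $s\to0$ gives $\langle q-u,Au\rangle\ge0$. Finally, (2.6) describes $F$ as an intersection of $C$ with closed convex sets. $\square$

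## 3. Main Result

We begin with the strong convergence of the projected iterates.

**Theorem 3.1.** *Let $E$ be a smooth, 2-uniformly convex Banach space and let $C\subset E$ be nonempty, closed and convex. Let $T\subset E\times E^*$ be maximal monotone, let $A:C\to E^*$ be $\alpha$-inverse strongly monotone, and suppose that $F=VI(C,A)\cap T^{-1}0\ne\emptyset$. Let $\{\alpha_n\}\subset[0,1]$, $\{r_n\}\subset(0,\infty)$ and $\{\lambda_n\}\subset[a,b]$, where $0<a<b<c^2\alpha/2$ and $c$ is as in (2.1). Starting from $x_1\in C$, define*
$$\begin{aligned}
y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad w_n=J_{r_n}y_n,\\
x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Jw_n\big).
\end{aligned} \tag{3.1}$$
*Then $g(z)=\lim_n\phi(z,x_n)$ exists for every $z\in F$, and $\{\Pi_Fx_n\}$ converges strongly to a point $v\in F$, which is the unique minimizer of $g$ on $F$.*

*Proof.* Put $\kappa=\mu-b/(2\alpha)$, so that $0<\kappa<\mu$. We apply (2.3) to each of the three steps of (3.1).

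Let $p\in C$. By (2.4), $\langle y_n-p,Jx_n-Jy_n\rangle\ge\lambda_n\langle y_n-p,Ax_n\rangle$. By (1.2),
$$\langle y_n-p,Ax_n-Ap\rangle\ge\alpha\|Ax_n-Ap\|^2-\|x_n-y_n\|\,\|Ax_n-Ap\|\ge-\frac{\|x_n-y_n\|^2}{4\alpha}.$$
Hence (2.3) gives
$$\phi(p,x_n)-\phi(p,y_n)\ge\kappa\|x_n-y_n\|^2+2\lambda_n\langle y_n-p,Ap\rangle\qquad(p\in C). \tag{3.2}$$
Since $(Jy_n-Jw_n)/r_n\in Tw_n$ and $T$ is monotone, (2.3) also gives
$$\phi(p,y_n)-\phi(p,w_n)\ge\kappa\|y_n-w_n\|^2+2r_n\langle w_n-p,p^*\rangle\qquad((p,p^*)\in T). \tag{3.3}$$
Now let $z\in F$. Average (2.3) for the pairs $(x_n,x_{n+1})$ and $(w_n,x_{n+1})$, with weights $\alpha_n$ and $1-\alpha_n$, and use (2.4):
$$\begin{aligned}
&\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,w_n)-\phi(z,x_{n+1})\\
&\qquad\ge2\langle x_{n+1}-z,\ \alpha_nJx_n+(1-\alpha_n)Jw_n-Jx_{n+1}\rangle\ge0.
\end{aligned}$$
For $p=z$ and $p^*=0$, the last terms of (3.2) and (3.3) are nonnegative. Combining the three inequalities, we obtain
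$$\phi(z,x_n)-\phi(z,x_{n+1})\ge(1-\alpha_n)\,\kappa\,\big(\|x_n-y_n\|^2+\|y_n-w_n\|^2\big). \tag{3.4}$$
Thus $\{\phi(z,x_n)\}$ is nonincreasing, $g(z)$ exists, and $\{x_n\}$ is bounded.

By Lemma 2.2 we may define $u_n=\Pi_Fx_n$ and $d_n=\phi(u_n,x_n)$. For $m\ge n$, (3.4) and (2.5) give
$$d_n\ge\phi(u_n,x_m)\ge d_m+\mu\|u_n-u_m\|^2.$$
So $\{d_n\}$ decreases to a limit $d\ge0$, and $\{u_n\}$ is a Cauchy sequence. Let $v\in F$ be its limit. Since $\{Jx_n\}$ is bounded,
$$\phi(v,x_n)-d_n=\|v\|^2-\|u_n\|^2-2\langle v-u_n,Jx_n\rangle\to0,$$
and therefore $g(v)=d$. By (2.5), $\phi(z,x_n)\ge d_n+\mu\|z-u_n\|^2$ for $z\in F$. In the limit this reads $g(z)\ge g(v)+\mu\|z-v\|^2$, so $v$ is the unique minimizer of $g$. $\square$

Weak convergence now follows by passing to the limit in (3.2) and (3.3).

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose also that $J$ is weakly sequentially continuous, $\limsup_n\alpha_n<1$ and $\liminf_nr_n>0$. Then $\{x_n\}$ converges weakly to $v=\lim_n\Pi_Fx_n\in F$.*

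*Proof.* By (3.4), $\|x_n-y_n\|\to0$ and $\|y_n-w_n\|\to0$. Since $\{x_n\}$ is bounded and $E$ is reflexive, it suffices to show that the limit $u\in C$ of any weakly convergent subsequence equals $v$. All limits below are taken along such a subsequence.

The sequences $x_n,y_n,w_n$ converge weakly to $u$, so $Jx_n,Jy_n,Jw_n$ converge weak$^*$ to $Ju$. Hence, for every $p\in E$,
$$\phi(p,x_n)-\phi(p,y_n)=\|x_n\|^2-\|y_n\|^2-2\langle p,Jx_n-Jy_n\rangle\to0,$$
and likewise $\phi(p,y_n)-\phi(p,w_n)\to0$. Divide (3.2) by $\lambda_n$ and (3.3) by $r_n$, both of which are bounded away from zero. Passing to the limit gives exactly (2.6), so $u\in F$. Finally,
$$g(v)-g(u)=\lim\big(\|v\|^2-\|u\|^2-2\langle v-u,Jx_n\rangle\big)=\phi(v,u)\ge0.$$
Thus $u$ also minimizes $g$ on $F$, and $u=v$ by Theorem 3.1. $\square$

Adding the unused hypotheses (1.4) to Theorems 3.1 and 3.2 gives Theorems 3.1 and 3.3 of [4], respectively.

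The choice $T=0$, $\alpha_n=0$ gives the weak convergence theorem of Iiduka and Takahashi [3], without uniform smoothness or the norm condition.

**Corollary 3.3.** *Let $E$, $C$, $A$ and $\{\lambda_n\}$ be as in Theorem 3.1, with $VI(C,A)\ne\emptyset$ and $J$ weakly sequentially continuous. Then the sequence generated by (1.3) from any $x_1\in C$ converges weakly to the strong limit of $\{\Pi_{VI(C,A)}x_n\}$.*

**Remark 3.4.** The proofs use $c$ only through the bound $\phi(y,x)\ge\mu\|x-y\|^2$. They remain valid for any $\mu>0$ with this property, provided that $b<2\alpha\mu$. In a Hilbert space one may take $\mu=1$, which gives the classical range $b<2\alpha$.

## 4. Application

We record the consequences for convex minimization and for complementarity problems. In this section $E$, $\{\alpha_n\}$, $\{r_n\}$ and $\{\lambda_n\}$ satisfy the assumptions of Theorem 3.2, including the weak sequential continuity of $J$. The set $C$ is nonempty, closed and convex, and $A:C\to E^*$ is $\alpha$-inverse strongly monotone.

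**Theorem 4.1.** *Let $f:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that $F=VI(C,A)\cap\arg\min_Ef\neq\emptyset$. Define $\{x_n\}$ from $x_1\in C$ by (3.1), with*
$$w_n=\operatorname*{arg\,min}_{w\in E}\Big\{f(w)+\frac1{2r_n}\phi(w,y_n)\Big\}.$$
*Then $\{x_n\}$ converges weakly to $\lim_n\Pi_Fx_n$.*

*Proof.* The subdifferential $T=\partial f$ is maximal monotone [15], and its zeros are the minimizers of $f$. If $w=J_ry$, then $(Jy-Jw)/r\in\partial f(w)$. Together with (2.2), this gives
$$f(p)+\frac{\phi(p,y)}{2r}\ge f(w)+\frac{\phi(w,y)}{2r}+\frac{\phi(p,w)}{2r}\qquad(p\in E).$$
By Lemma 2.1, $\phi(p,w)>0$ for $p\ne w$. Hence the minimizer $w_n$ exists, is unique and equals $J_{r_n}y_n$, and Theorem 3.2 applies. $\square$

**Theorem 4.2.** *Suppose that $C$ is a cone, that $T$ is maximal monotone, and that the set*
$$F=\{u\in C\cap T^{-1}0:\ \langle u,Au\rangle=0\ \text{ and }\ \langle q,Au\rangle\ge0\text{ for all }q\in C\}$$
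*is nonempty. Then the sequence generated by (3.1) from any $x_1\in C$ converges weakly to $\lim_n\Pi_Fx_n$.*

*Proof.* If $u\in VI(C,A)$, the test points $0$ and $2u$ give $\langle u,Au\rangle=0$, and then $\langle q,Au\rangle\ge0$ for all $q\in C$. Conversely, these two conditions imply $u\in VI(C,A)$ for $u\in C$. Hence $F=VI(C,A)\cap T^{-1}0$, and Theorem 3.2 applies. $\square$
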